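# Similarity-Sensitive Entropy and Renewal Theory: Which Kernels Give Concavity in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the kernels $k$ for which the similarity-sensitive entropy $H_k(P)=-\mathbb E_{X\sim P}\log\mathbb E_{X'\sim P}\,k(X,X')$ is concave in every dimension. Concavity is what makes the associated divergence and information gain nonnegative. A continuous radial kernel has this property if and only if $k(x,y)=\mathbb E\,e^{-S\|x-y\|^2}$ for a random scale $S$ such that
$$2\,\mathbb E[f(S)f(S+T)]\ge(\mathbb Ef(S))^2$$
for all bounded $f$, where $T$ is an independent copy of $S$. The same inequality characterizes concavity on spheres and on metric spaces of negative type. The t-SNE kernel satisfies it, and no radial kernel with a faster tail does. On spheres, the Student kernel $(1+\|x-y\|^2/\tau)^{-\beta}$ with $\beta>1$ qualifies exactly when $\tau\ge2\cot^2\frac{\pi}{2\beta}$. The softmax kernel of contrastive learning fails at every temperature.

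## 1 Introduction

Learning algorithms often have to measure the spread of a set of embeddings, or compare two such sets. Shannon entropy is poorly suited to these tasks, because it treats nearly identical points as unrelated symbols. Similarity-sensitive entropy replaces the probability of a point by its mean similarity to a random sample (Leinster and Cobbold, 2012). Gallego-Posada et al. (2020) built a divergence and a mutual information on it, under the name GAIT. Up to sign and an additive constant, it is also the uniformity term of the contrastive loss with infinitely many negatives (Wang and Isola, 2020).

The GAIT quantities behave as intended only if the entropy is concave. Otherwise the divergence takes negative values, so a wrong model can score better than the data distribution itself. Gallego-Posada et al. conjectured that concavity follows from positive definiteness and a multiplicative triangle inequality. Miller (2026) disproved this, and posed the problem of finding tractable conditions on the kernel that guarantee concavity.

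In representation learning the kernel is fixed before the embeddings are known, and their dimension is large. We therefore ask which kernels give concavity for all data in all dimensions. We answer this for continuous kernels that depend on the distance or on the cosine similarity.

### 1.1 Related work

**Similarity-sensitive entropy.** Bavaud (2022) gave nonconcave examples, and Miller's counterexample to the conjecture is a star with 18 states. Miller (2026, Section 6.2) lists three positive cases: partition kernels, spaces with two states, and the Laplace kernel of a one-dimensional feature. His proof of the last case takes the mean similarities as coordinates and uses the sign pattern of the inverse kernel matrix. We use the same coordinates, without a sign condition, and our necessity proof also uses stars. Sahasrabuddhe and Lambiotte (2026) study entropies of several orders, with their order-one results conditional on the conjecture. The kernel entropy of Bach (2023) is always concave, but it is a different, spectral functional. We know of no published nonconstant continuous radial kernel for which $H_k$ is proved concave in every dimension.

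**Heavy-tailed similarities** are used in t-SNE (van der Maaten and Hinton, 2008) and UMAP (McInnes et al., 2018). They have also replaced the softmax similarity in contrastive learning (Böhm et al., 2023; Hu et al., 2023).

**Positive definite functions and renewal theory.** Schoenberg (1938a, 1942) described the radial and spherical kernels that are positive semidefinite in every dimension. Our theorems are the counterparts for concavity. The inequality that appears in them holds for renewal measures by Kac's moment formula (Fitzsimmons and Pitman, 1999). The quadratic forms in Lemma E.1 are discrete analogues of the weighted positivity of elliptic operators studied by Maz'ya (2002).

### 1.2 Main contributions

- We characterize concavity in every dimension by one inequality on the half-line. This covers Euclidean spaces, spaces of negative type and spheres (Theorems 2.4 and 2.5).
- We show that the inverse-square tail is the fastest possible, and classify the generalized Cauchy kernels (Theorem 3.1).
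- We find the exact critical temperature of every Student kernel on spheres (Theorem 3.2). Gaussian and softmax kernels fail already in one dimension (Proposition 3.3).
- We prove a dimension-free Pinsker inequality on spheres, and extend concavity to all orders in $[1,3]$ (Theorems 3.4 and 3.5).

## 2 Similarity-sensitive entropy and renewal laws

A *similarity kernel* on a set $\mathcal X$ is a symmetric map $k:\mathcal X^2\to[0,1]$ with $k(x,x)=1$. We write $kP(x)=\int k(x,y)\,dP(y)$. PSD means positive semidefinite, and $A\succeq B$ means that $A-B$ is PSD. In an inequality between kernels, a number stands for a constant kernel.

A symmetric $\delta\ge0$ with zero diagonal is of *negative type* if $\sum c_ic_j\delta(x_i,x_j)\le0$ whenever $\sum c_i=0$. Equivalently, on each finite set, $\delta(x,y)=\|\iota(x)-\iota(y)\|^2$ for some map $\iota$ into a Euclidean space (Schoenberg, 1938b). Euclidean, $\ell_1$ and tree metrics are examples.

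### 2.1 Similarity-sensitive entropy

**Definition 2.1** (Entropy and admissibility). The entropy of $P$ is $H_k(P)=-\int\log kP\,dP$. The kernel $k$ is *admissible* if $H_k$ is concave on the finitely supported probability measures on $\mathcal X$.

If $k$ is continuous and positive on a compact metric space, then $H_k$ is weakly continuous. In that case concavity extends to all Borel probability measures.

**Definition 2.2** (Divergence and information gain). For a positive kernel and a finitely valued label $Y$, let
$$D_k(P\|Q)=1+\mathbb E_P\log\frac{kP}{kQ}-\mathbb E_Q\frac{kP}{kQ},\qquad I_k(X;Y)=H_k(P_X)-\mathbb E\,H_k(P_{X|Y}).$$

The GAIT divergence $D_k$ is the Bregman divergence of $-H_k$. Admissibility is thus equivalent to $D_k\ge0$ for all finitely supported laws, and also to $I_k\ge0$ for all such laws.

### 2.2 Concavity and distance-based kernels

**Definition 2.3** (Wide-sense renewal law). Let $S,T$ be independent with law $\nu$ on $[0,\infty)$. We call $\nu$ a *wide-sense renewal law* if every bounded Borel function $f$ satisfies
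$$2\,\mathbb E[f(S)f(S+T)]\ \ge\ (\mathbb Ef(S))^2. \tag{R}$$

When $\nu$ is the renewal measure of a subordinator killed at unit rate, (R) says that a certain variance is nonnegative (Appendix B). The definition keeps only this second-moment property. Our main result follows (proof in Appendix A).

**Theorem 2.4.** *Let $\varphi:[0,\infty)\to[0,1]$ be continuous with $\varphi(0)=1$. The following are equivalent.*

1. *$\varphi(\|x-y\|^2)$ is admissible on $\mathbb R^d$ for every $d$.*
2. *$\varphi(\delta(x,y))$ is admissible for every $\delta$ of negative type.*
3. *$\varphi(\delta(x,y))$ is admissible for the path metric $\delta$ of every finite weighted star.*
4. *$\varphi(a)=\mathbb Ee^{-aS}$, where $S$ has a wide-sense renewal law.*

Condition (R) is unchanged when $S$ is rescaled, so the bandwidth plays no role. Restricting the diameter of the data does not help either. The proof shows that a Laplace transform violating (R) fails on Euclidean sets of arbitrarily small diameter.

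### 2.3 Concavity and normalized embeddings

Contrastive methods usually place their embeddings on a unit sphere. The same condition applies there, with an integer-valued $S$ (proof in Appendix A).

**Theorem 2.5.** *Let $\psi:[-1,1]\to[0,1]$ be continuous with $\psi(1)=1$. The kernel $\psi(\langle x,y\rangle)$ is admissible on the unit sphere of every dimension if and only if $\psi(t)=\mathbb E\,t^S$, where $S$ has a wide-sense renewal law on $\{0,1,2,\dots\}$.*

Without (R), these two representations describe the kernels that are PSD in every dimension. Inequality (R) is therefore exactly what concavity requires beyond positive semidefiniteness.

## 3 Results

We first apply the characterization to the standard kernel families, and then strengthen the conclusion of concavity.

### 3.1 Illustration of Theorem 2.4

A *Bernstein function* is a nonnegative function on $(0,\infty)$ whose derivative is completely monotone.

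**Theorem 3.1.** *Let $\varphi:[0,\infty)\to[0,1]$ be continuous with $\varphi(0)=1$.*

1. *If $1/\varphi$ is a Bernstein function, the conditions of Theorem 2.4 hold.*
2. *If those conditions hold, then $r\mapsto r^2\varphi(r^2)$ is nondecreasing.*
3. *For $\alpha,\beta,\tau>0$, the kernel $(1+\|x-y\|^\alpha/\tau)^{-\beta}$ is admissible in every dimension if and only if $\alpha\le2$ and $\alpha\beta\le2$.*

The proof is in Appendix B. The t-SNE kernel $(1+\|x-y\|^2)^{-1}$ lies on the boundary of this class. The UMAP kernels $(1+a\|x-y\|^{2b})^{-1}$ with $0<b\le1$ also belong to it. Part 2 excludes all Matérn, stretched exponential and compactly supported kernels.

This also repairs the conjecture of Gallego-Posada et al. in its motivating case, a metric $\delta$ of negative type. The kernel $1/(1+\delta)$ obeys the multiplicative triangle inequality, as $e^{-\delta}$ does. By Theorem 3.1 and Lemma E.1, it is positive definite and its entropy is strictly concave on every such finite space.

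### 3.2 Illustration of Theorem 2.5

On spheres, a change of temperature is no longer a rescaling of $S$, and a phase transition appears (proofs in Appendix C).

**Theorem 3.2.** *Let $\beta,\tau>0$. The kernel $(1+\|x-y\|^2/\tau)^{-\beta}$ is admissible on the unit sphere of every dimension if and only if*
$$\beta\le1\qquad\text{or}\qquad\tau\ge2\cot^2\frac{\pi}{2\beta}.$$

For example, the critical temperature for $\beta=2$ is $\tau=2$.

Here $S$ is negative binomial. With $\rho=2/(\tau+2)$, the reciprocal of its Laplace transform is proportional to $(1-\rho e^{-a})^\beta$. The derivative of this function is $\beta\rho e^{-a}-\beta(\beta-1)\rho^2e^{-2a}+\cdots$, which is not completely monotone when $\beta>1$. Thus (R) is strictly weaker than the Bernstein condition of Theorem 3.1.

The softmax kernel is the limit as $\beta\to\infty$ with $\tau$ proportional to $\beta$, whereas the critical temperature grows like $\beta^2$. Its failure does not even require high dimension.

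**Proposition 3.3.** *For every $\tau>0$, the kernel $e^{(\langle x,y\rangle-1)/\tau}$ is not admissible on any open arc of the unit circle. The kernel $e^{-(x-y)^2/\tau}$ is not admissible on any open interval.*

In particular, the GAIT divergence with a Gaussian kernel takes negative values at every bandwidth.

### 3.3 Quantitative analysis and higher orders

Write $\mathrm{MMD}_k^2(P,Q)=\iint k\,d(P-Q)\,d(P-Q)$ for the squared maximum mean discrepancy (Gretton et al., 2012). The next two results are proved in Appendix D.

**Theorem 3.4.** *Let $k(x,y)=\varphi(\|x-y\|^2)$ with $\varphi$ as in part 1 of Theorem 3.1. Put $c=\varphi(2)/(2+2\varphi(2))$. For Borel laws on the unit sphere of any dimension,*
$$D_k(P\|Q)\ge c\,\mathrm{MMD}_k^2(P,Q),\qquad I_k(X;Y)\ge c\,\mathbb E\,\mathrm{MMD}_k^2(P_{X|Y},P_X).$$

For the Cauchy kernel $(1+\|x-y\|^2/\tau)^{-1}$, the constant is $c=\tau/(4+4\tau)$. If $Y$ is a domain label, $I_k$ is the increase in the contrastive uniformity term when negatives come from the anchor's own domain instead of the pooled data. With the Cauchy kernel, this increase controls the discrepancy between domains at every temperature. With the softmax kernel it can be negative.

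**Theorem 3.5.** *If $k$ is admissible, then for every $q\in(1,3]$ the order-$q$ entropy of Ricotta and Szeidl (2006),*
$$H_{k,q}(P)=\frac{1-\int(kP)^{q-1}\,dP}{q-1},$$
*is concave on finitely supported laws.*

## 4 Conclusions

For continuous radial and spherical kernels, concavity of the entropy in every dimension is equivalent to one second-moment inequality for the mixing law. Cauchy-type similarities satisfy it, so they give nonnegative divergences and information gains for arbitrary embeddings. In Euclidean space, a heavy tail is unavoidable. These results concern the population entropy. They do not address contrastive losses with finitely many negatives, and we do not claim that the constant in Theorem 3.4 is optimal.

## A Proof of Theorems 2.4 and 2.5

By Lemma E.1, $k$ is admissible if and only if, for every $z$, the kernel
$$B_z(x,y)=k(x,y)\big[k(x,z)+k(y,z)\big]-k(x,z)k(y,z) \tag{1}$$
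is PSD. In that case $k$ is PSD as well.

In Theorem 2.4, $1\Rightarrow2$ follows from the Euclidean representation of $\delta$. A star with edge lengths $a_i$ is represented by the points $0$ and $\sqrt{a_i}\,e_i$, with $e_i$ orthonormal, so $2\Rightarrow3$. We prove $4\Rightarrow1$ and $3\Rightarrow4$ together with the two directions of Theorem 2.5.

**Sufficiency of (R).** Fix $z$. In the Euclidean case, translate so that $z=0$. Define $k_0$, $J_w$ and a measure $m$ as follows.

| | $k_0(x,y)$ | $J_w(x,y)$ | $m$ |
|---|---|---|---|
| Euclidean | $e^{-\lVert x-y\rVert^2}$ | $2\langle x,y\rangle\,k_0(x,y)^w$ | Lebesgue measure on $(0,\infty)$ |
| Sphere | $\langle x,y\rangle$ | $(\langle x,y\rangle-\langle x,z\rangle\langle y,z\rangle)\,k_0(x,y)^{w-1}$ | counting measure on $\{1,2,\dots\}$ |

In both cases $k=\mathbb E\,k_0^S$, with $0^0=1$. Each $J_w$ is PSD by the Schur product theorem. Put $\ell_x=k_0(x,z)$. For $s\ge0$, taken to be an integer on the sphere,
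$$k_0(x,y)^s=(\ell_x\ell_y)^s+\int_{(0,s]}J_w(x,y)\,(\ell_x\ell_y)^{s-w}\,m(dw). \tag{2}$$
Indeed, the Euclidean integrand is the derivative in $w$ of $k_0^w(\ell_x\ell_y)^{s-w}$, and the spherical sum telescopes.

For fixed $x,y$, the integral of the absolute value in (2) is bounded uniformly in $s$. In the Euclidean case the integrand has constant sign, so the bound is $1$. On the sphere, either $|\ell_x\ell_y|<1$ and the sum is dominated by a geometric series, or $x,y\in\{\pm z\}$ and $J_w(x,y)=0$. This justifies Fubini's theorem below.

Let $f_{w,x}(s)=\ell_x^{\,s-w}$ for $s\ge w$, and $f_{w,x}(s)=0$ otherwise. These functions are bounded by $1$. Define the symmetric bilinear form
$$\mathcal E(f,g)=\mathbb E\big[f(S)g(S+T)+g(S)f(S+T)\big].$$
Since $S\ge w$ implies $S+T\ge w$,
$$\mathbf 1_{\{S\ge w\}}(\ell_x\ell_y)^{S-w}\,\ell_y^{\,T}=f_{w,x}(S)\,f_{w,y}(S+T).$$
Now $k(x,y)k(y,z)=\mathbb E[k_0(x,y)^S\ell_y^{\,T}]$. Substitute (2), and add the same identity with $x$ and $y$ exchanged. This gives
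$$B_z(x,y)=\Big[\mathcal E(f_{0,x},f_{0,y})-\mathbb Ef_{0,x}(S)\,\mathbb Ef_{0,y}(S)\Big]+\int J_w(x,y)\,\mathcal E(f_{w,x},f_{w,y})\,m(dw).$$
Inequality (R) reads $\mathcal E(f,f)\ge(\mathbb Ef(S))^2$. Applying it to linear combinations shows that the bracket is a PSD kernel, and so is $\mathcal E(f_{w,x},f_{w,y})$ for each $w$. The Schur product theorem then gives $B_z\succeq0$.

**Necessity of (R).** On the sphere, set $\varphi(a)=\psi(e^{-a})$. Fix $a_1,\dots,a_n>0$ and an integer $N$. Choose a point $z$ and points $x_{ij}$, for $i\le n$ and $j\le N$, as follows.

- On a star, $z$ is the center and $x_{ij}$ is a leaf at distance $a_i$.
- On a sphere, $x_{ij}=e^{-a_i}z+\sqrt{1-e^{-2a_i}}\,e_{ij}$, where $z$ and the $e_{ij}$ are orthonormal.

In both cases $k(x_{ij},z)=\varphi(a_i)$, and $k(x_{ij},x_{i'j'})=\varphi(a_i+a_{i'})$ for $(i,j)\ne(i',j')$.

Test the PSD kernels $k$ and $B_z$ with the coefficient $c_i/N$ at $x_{ij}$, for arbitrary reals $c_i$. The diagonal terms contribute $O(1/N)$. Letting $N\to\infty$ shows that both $\varphi(a+b)$ and
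$$\Gamma(a,b)=\varphi(a+b)\big[\varphi(a)+\varphi(b)\big]-\varphi(a)\varphi(b) \tag{3}$$
are PSD on $(0,\infty)$, hence on $[0,\infty)$ by continuity.

We now use two classical representations.

- A bounded continuous $\varphi$ on $[0,\infty)$ with $\varphi(a+b)$ PSD is the Laplace transform of a finite positive measure on $[0,\infty)$ (Berg et al., 1984, Chapter 4).
- A continuous $\psi$ with $\psi(\langle x,y\rangle)$ PSD on all spheres is a power series with nonnegative summable coefficients (Schoenberg, 1942).

The normalizations $\varphi(0)=1$ and $\psi(1)=1$ make the mixing measures probability laws. In each case $\varphi$ is the Laplace transform of that law, so Lemma E.2 turns $\Gamma\succeq0$ into (R).

Lemma E.2 only needs $a_i<\varepsilon$, which proves the remark on small diameters. ∎

## B Proof of Theorem 3.1

**Part 1.** The function $\Lambda=1/\varphi-1$ is a Bernstein function vanishing at $0$. Hence there is a subordinator $\sigma$ with $\mathbb Ee^{-a\sigma_t}=e^{-t\Lambda(a)}$ (Schilling et al., 2012, Chapter 5). Let $\xi$ be an independent exponential time of mean one. Then $S=\sigma_\xi$ has Laplace transform $1/(1+\Lambda)=\varphi$.

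For bounded $f$, put $Z=\int_0^\xi f(\sigma_t)\,dt$. Then $\mathbb EZ=\int_0^\infty e^{-t}\,\mathbb Ef(\sigma_t)\,dt=\mathbb Ef(S)$. Since the increments of $\sigma$ are independent and stationary,
$$\mathbb EZ^2=2\int_0^\infty\!\!\int_0^\infty e^{-t-u}\,\mathbb E[f(\sigma_t)f(\sigma_{t+u})]\,du\,dt=2\,\mathbb E[f(S)f(S+T)].$$
This is Kac's second-moment formula, and (R) is the inequality $\operatorname{Var}Z\ge0$.

**Part 2.** Apply inequality (7) of Lemma E.2 to $f(s)=e^{-as}$ with $\operatorname{Re}a>0$. It gives
$$2\varphi(2\operatorname{Re}a)\operatorname{Re}\varphi(a)\ge|\varphi(a)|^2.$$
So $\operatorname{Re}\varphi\ge0$ on the right half-plane. By the minimum principle, $\varphi$ maps the open right half-plane into itself. The Schwarz–Pick lemma yields $|\varphi'(a)|\le\varphi(a)/a$ for real $a>0$. Hence $(a\varphi(a))'\ge0$.

**Part 3.** Here $\varphi(a)=(1+a^{\alpha/2}/\tau)^{-\beta}$. If $\alpha>2$, then $\varphi$ is nonconstant with $\varphi'(0)=0$, so it is not a Laplace transform of a law on $[0,\infty)$. If $\alpha\beta>2$, then $a\varphi(a)\to0$ at infinity, which part 2 excludes.

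In the remaining case, $1/\varphi$ is analytic on $\mathbb C\setminus(-\infty,0]$ and positive on $(0,\infty)$. On the upper half-plane its argument lies in $(0,\pi\alpha\beta/2)\subseteq(0,\pi)$. Any function with these properties is a complete Bernstein function, hence a Bernstein function (Schilling et al., 2012, Theorem 6.2). Part 1 applies. ∎

## C Proof of Theorem 3.2 and Proposition 3.3

*Proof (Theorem 3.2).* For $\beta\le1$, restrict Theorem 3.1 to the sphere. Assume $\beta>1$. The profile of the kernel is the negative binomial generating function
$$\psi(t)=\Big(\frac{1-\rho}{1-\rho t}\Big)^\beta,\qquad\rho=\frac2{\tau+2}.$$
Write $\sqrt\rho=\sin2\theta$ with $0<\theta<\pi/4$. The stated condition on $\tau$ is equivalent to $\theta\le\pi/(4\beta)$.

**Necessity.** If $\rho|\zeta|^2<1$, the function $f(n)=\zeta^n$ belongs to $L^2(\nu+\nu*\nu)$. Theorem 2.5 and (7) give $\psi(|\zeta|^2)\operatorname{Re}\psi(\zeta)\ge0$. As $\zeta$ ranges over this disc, $\arg(1-\rho\zeta)$ covers $(-2\theta,2\theta)$. Therefore $2\beta\theta\le\pi/2$.

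**Sufficiency.** Assume $\theta\le\pi/(4\beta)$. Divide (3) by $\varphi(a)\varphi(b)$ and use Lemma E.2. It suffices to prove
$$M(t,t'):=\frac{(1-\rho t)^\beta+(1-\rho t')^\beta}{(1-\rho tt')^\beta}\succeq1\qquad\text{on }(0,1).$$

*Step 1: a change of variable.* Let $b=\tan\theta$, so that $\sqrt\rho=2b/(1+b^2)$. Define $\zeta\in(-b,b)$ by $\sqrt\rho\,t=(b-\zeta)/(1-b\zeta)$, and define $\eta$ from $t'$ in the same way. Then
$$1-\rho t=\frac{(1-b^2)(1+b\zeta)}{(1+b^2)(1-b\zeta)},\qquad1-\rho tt'=\frac{(1-b^2)(1-\zeta\eta)}{(1-b\zeta)(1-b\eta)}.$$
With $A_\pm(\zeta)=\frac12[(1+b\zeta)^\beta\pm(1-b\zeta)^\beta]$, we obtain
$$M=\frac2{(1+b^2)^\beta}\cdot\frac{A_+(\zeta)A_+(\eta)-A_-(\zeta)A_-(\eta)}{1-\zeta\eta}\cdot\frac1{(1-\zeta\eta)^{\beta-1}}. \tag{4}$$

*Step 2: lower bounds on the two kernels in (4).* For complex $|\zeta|<1$,
$$\Big|\arg\frac{1+b\zeta}{1-b\zeta}\Big|<2\theta\le\frac\pi{2\beta}.$$
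The $\beta$-th power of this ratio therefore has positive real part, which means $|A_-|<|A_+|$. Since $A_-(0)=0$, Schwarz's lemma gives $A_-/A_+=\zeta\omega(\zeta)$ with $\omega$ analytic and $|\omega|\le1$. For real $\zeta,\eta$, the kernel $(1-\omega(\zeta)\omega(\eta))/(1-\zeta\eta)$ is PSD by Pick's theorem. The middle factor of (4) thus equals
$$A_+(\zeta)A_+(\eta)\Big[1+\zeta\eta\,\frac{1-\omega(\zeta)\omega(\eta)}{1-\zeta\eta}\Big]\succeq A_+(\zeta)A_+(\eta).$$

Next, expand $(1-x)^{1-\beta}=\sum w_nx^n$, where $w_n>0$, and $1/A_+=\sum g_n\zeta^n$. Put $W=\sum g_n^2/w_n$. By Cauchy–Schwarz, the last factor of (4) is $\succeq1/(WA_+(\zeta)A_+(\eta))$. The Schur product theorem gives
$$M\succeq\frac{2}{(1+b^2)^{\beta}\,W}.$$

The function $x^{-2}\log\sec x$ increases on $(0,\pi/2)$, since its Taylor coefficients are nonnegative. Hence $1+b^2\le\sec^2\frac\pi{4\beta}\le2^{1/\beta^2}$. With $\lambda=1-1/\beta\in(0,1)$, it remains to show that $W\le2^\lambda$.

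*Step 3: the bound on $W$.* Convexity of the tangent gives $b\le1/\beta$. Also $|\beta-i|/\beta\le i-1$ for integers $i\ge2$. For $j\ge1$, the coefficient of $\zeta^{2j}$ in the even function $A_+$ therefore satisfies
$$\Big|\binom\beta{2j}\Big|\,b^{2j}\le\frac\lambda{2j(2j-1)}.$$
Let $L=\log2$. Summing over $j$ gives $|A_+|\ge1-L\lambda$ on the unit disc, and
$$\frac1\pi\int_{|\zeta|<1}|A_+'|^2\le\lambda^2\sum_{j\ge1}\frac1{2j(2j-1)^2}=\Big(\frac{\pi^2}8-L\Big)\lambda^2\le0.541\,\lambda^2.$$
Consequently
$$\sum_n ng_n^2=\frac1\pi\int_{|\zeta|<1}|(1/A_+)'|^2\le\frac{0.541\,\lambda^2}{(1-L\lambda)^4}.$$
We have $g_0=w_0=1$ and $g_1=0$. For $n\ge2$,
$$w_n=\frac{(\beta-1)\beta\cdots(\beta+n-2)}{n!}\ge\frac{\beta(\beta-1)}n=\frac\lambda{n(1-\lambda)^2}.$$
It follows that
$$W-1\le\frac{0.541\,\lambda}{R^2},\qquad R=\frac{(1-L\lambda)^2}{1-\lambda}.$$

If $\lambda\le1/4$, then $L^2\ge2L-1$ gives $R\ge1-(2L-1)\lambda\ge0.9$. Hence $W-1\le0.67\lambda\le L\lambda\le2^\lambda-1$.

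If $\lambda\ge1/4$, apply the arithmetic–geometric mean inequality to $1-L\lambda=(1-L)+L(1-\lambda)$. It gives $R\ge4L(1-L)\ge0.85$. Hence
$$W-1\le0.75\lambda\le L\lambda+L^2\lambda^2/2\le2^\lambda-1.\qquad∎$$

*Proof (Proposition 3.3).* Parametrize the arc by its angle, and center the arc or interval at $0$. The kernel is $\kappa(x-y)$, where $\kappa(x)=e^{(\cos x-1)/\tau}$ or $\kappa(x)=e^{-x^2/\tau}$. The kernel $B_0$ in (1) is then entire, say $B_0(x,y)=\sum b_{mn}x^my^n$.

Suppose that $B_0$ is PSD near $0$. Derivatives are limits of finite differences, so every finite section of $(b_{mn})$ is PSD. For all $\zeta\in\mathbb C$, it follows that
$$0\le B_0(\zeta,\bar\zeta)=2\kappa(2i\operatorname{Im}\zeta)\operatorname{Re}\kappa(\zeta)-|\kappa(\zeta)|^2.$$
Both choices of $\kappa$ are positive on the imaginary axis. Thus $\kappa$ is a nonconstant entire function with nonnegative real part, contradicting Liouville's theorem. ∎

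## D Proof of Theorems 3.4 and 3.5

We use the notation of Lemma E.1.

*Proof (Theorem 3.4).* The case $\varphi\equiv1$ is trivial. Otherwise $\varphi<1$ on $(0,\infty)$. By weak continuity, it suffices to work on a finite subset of the sphere. There $K$ has distinct rows, so it is positive definite.

Let $\kappa=\varphi(2)$. Expanding $k(x,y)=\mathbb E[e^{-2S}e^{2S\langle x,y\rangle}]$ in powers of $\langle x,y\rangle$ gives $K\succeq\kappa\mathbf 1\mathbf 1^\top$. Equivalently, $\|\mathbf 1\|_K^2\le1/\kappa$.

Write $k=1/(1+\delta)$. By the Lévy–Khintchine representation of a Bernstein function, $\delta$ is a positive mixture of $\|x-y\|^2$ and the kernels $1-e^{-s\|x-y\|^2}$. It is therefore of negative type, and $C_z(x,y)=\delta(x,z)+\delta(y,z)-\delta(x,y)$ is PSD.

Fix $h$ and $z$, and write $g=k_zh=Kw$. Then $g(z)=h(z)$, and
$$2\langle h,g\rangle_K=\sum_{x,y}w_xw_y\,k(x,y)\big[2+\delta(x,z)+\delta(y,z)\big]=\sum_{x,y}w_xw_y\,\big[kC_z+k+1\big](x,y).$$
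Dropping the PSD kernel $kC_z$ gives
$$Q_z(h)\ge\|g\|_K^2-g(z)^2+\langle\mathbf 1,g\rangle_K^2=\|g^\perp\|_K^2+\langle\mathbf 1,g\rangle_K^2.$$
Here $g^\perp=g-g(z)k_z$ is the part of $g$ orthogonal to the unit vector $k_z$.

Moreover, $g(z)=\langle\mathbf 1,g\rangle_K-\langle\mathbf 1-k_z,g^\perp\rangle_K$ and $1+\|\mathbf 1-k_z\|_K^2=\|\mathbf 1\|_K^2$. Cauchy–Schwarz gives $g(z)^2\le Q_z(h)/\kappa$. Hence $\|k_zh\|_K^2\le(1+1/\kappa)\,Q_z(h)$.

By (6), Jensen's inequality and the identity $\sum_zp_zk_zh=Kv$,
$$F''_p[v]\ge\frac\kappa{1+\kappa}\sum_zp_z\|k_zh\|_K^2\ge\frac\kappa{1+\kappa}\,v^\top Kv.$$
Taylor's formula along the segment from $Q$ to $P$ proves the first inequality. The second follows from $I_k(X;Y)=\mathbb E\,D_k(P_{X|Y}\|P_X)$. ∎

*Proof (Theorem 3.5).* Work on a finite set and merge identical rows, so that $K$ is positive definite. By continuity, it suffices to consider interior $p$ and $q\in(1,2)\cup(2,3)$. With $g=Kv$, the second derivative of $-H_{k,q}$ in direction $v$ is
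$$2\langle g,u^{q-2}g\rangle_K+(q-2)\sum_xp_xu_x^{q-3}g_x^2. \tag{5}$$
For $0<\gamma<1$ and $c_\gamma=\sin(\pi\gamma)/\pi$, we have
$$u^{-\gamma}=c_\gamma\int_0^\infty\frac{s^{-\gamma}\,ds}{u+s},\qquad\gamma u^{-\gamma-1}=c_\gamma\int_0^\infty\frac{s^{-\gamma}\,ds}{(u+s)^2}.$$
Put $h_s=g/(u+s)$. If $q<2$, take $\gamma=2-q$. Then (5) equals
$$c_\gamma\int_0^\infty s^{-\gamma}\Big(2s\|h_s\|_K^2+\sum_zp_zQ_z(h_s)\Big)ds\ \ge0.$$
If $q>2$, take $\gamma=3-q$. The second term of (5) is nonnegative, and the first equals
$$2c_\gamma\int_0^\infty s^{-\gamma}\big(\|uh_s\|_K^2+s\langle h_s,uh_s\rangle_K\big)\,ds.$$
This is nonnegative because $2\langle h,uh\rangle_K\ge\sum_zp_zQ_z(h)\ge0$ for every $h$. ∎

## E Useful lemmas

**Lemma E.1.** *Let $K$ be the matrix of a similarity kernel on a finite set, with columns $k_z$. The entropy is concave if and only if every matrix $B_z$ in (1) is PSD. In that case $K$ is PSD. If in addition the rows of $K$ are distinct, then $K$ is positive definite and the entropy is strictly concave.*

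*For positive definite $K$, put $\langle f,g\rangle_K=f^\top K^{-1}g$ and $Q_z(h)=2\langle h,k_zh\rangle_K-h(z)^2$, with products of vectors taken entrywise. Then $Q_z(Kc)=c^\top B_zc$. At $p>0$, the second derivative of $F(p)=\sum_xp_x\log(Kp)_x$ in direction $v$ is*
$$F''_p[v]=\sum_zp_z\,Q_z(h),\qquad u=Kp,\quad h=Kv/u. \tag{6}$$

*Proof.* For any $K$, direct differentiation gives
$$F''_p[v]=2v^\top h-\sum_zp_zh(z)^2.$$
If $K$ is positive definite, then $v^\top h=\langle uh,h\rangle_K$, and $u=\sum_zp_zk_z$ gives (6). Also
$$Q_z(Kc)=2c^\top\operatorname{diag}(k_z)Kc-(k_z^\top c)^2=c^\top B_zc.$$

*Reductions.* Merging states with identical rows affects neither concavity nor the PSD properties, so assume that the rows are distinct. The function $F$ is continuous on the simplex because $p_x\le u_x\le1$. For $p$ in the simplex, $F(tp)=tF(p)+t\log t$. The perspective of a convex function is convex, so $F$ is convex on the simplex if and only if it is convex on the positive orthant.

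*Either condition makes $K$ positive definite.* Let $U=\operatorname{diag}(Kp)$ with $p>0$. If $F$ is convex, then $v^\top U^{-1}Kv\ge0$ for all $v$. Taking $v=Uw$ gives $UK+KU\succeq0$. If instead every $B_z$ is PSD, the same conclusion follows from
$$UK+KU=\sum_zp_z(B_z+k_zk_z^\top).$$
Testing this matrix on eigenvectors of $K$ shows that $K\succeq0$.

If $Kv=0$, the quadratic form of $UK+KU$ vanishes at $v$, so $KUv=(UK+KU)v=0$. Thus $\ker K$ is invariant under every $U$, and by linearity under every $\operatorname{diag}(k_z)$. Since the rows are distinct, the polynomials in these diagonal matrices include all coordinate projections. No coordinate vector lies in $\ker K$, so $\ker K=\{0\}$.

*The equivalence.* The map $v\mapsto h$ is now a bijection. By (6), $F$ is convex if and only if $\sum_zp_zB_z\succeq0$ for all $p>0$. This holds if and only if every $B_z$ is PSD.

*Strictness.* Suppose that $F$ is affine on a segment with midpoint $p$ and direction $v$. Restrict to the support of $p$, on which $K$ is still positive definite. Up to an affine function of $t$,
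$$F(p+tv)=\sum_{\lambda\ne0}(P_\lambda+tV_\lambda)\log(1+t\lambda).$$
Here $\lambda$ runs over the nonzero values of $h$, and $P_\lambda>0$ and $V_\lambda$ are the sums of $p$ and $v$ over $\{h=\lambda\}$. The second derivative of each summand is a rational function whose only pole is $-1/\lambda$. This pole is not removable, because $P_\lambda>0$. So the sum is empty, which gives $h=0$ and $v=0$. ∎

**Lemma E.2.** *Let $\nu$ be a law on $[0,\infty)$ with Laplace transform $\varphi$, and let $0<\varepsilon\le\infty$. Then (R) holds if and only if the kernel $\Gamma$ in (3) is PSD on $(0,\varepsilon)$. In that case every complex $f\in L^2(\nu+\nu*\nu)$ satisfies*
$$2\operatorname{Re}\mathbb E\big[\overline{f(S)}\,f(S+T)\big]\ge|\mathbb Ef(S)|^2. \tag{7}$$

*Proof.* We have $\mathbb E[e^{-aS}e^{-b(S+T)}]=\varphi(a+b)\varphi(b)$. For $f(s)=\sum_ic_ie^{-a_is}$, the left side of (R) minus the right side is therefore $\sum_{i,j}c_ic_j\Gamma(a_i,a_j)$.

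Let $\mu=\nu+\nu*\nu$. By Cauchy–Schwarz, both sides of (R) are continuous on $L^2(\mu)$. The functions $e^{-as}$ with $0<a<\varepsilon$ span a dense subspace. Indeed, if $g$ is orthogonal to them, the Laplace transform of the finite signed measure $g\mu$ vanishes on an interval. By analyticity and uniqueness of Laplace transforms, $g=0$.

This proves the equivalence and extends (R) to all real $f\in L^2(\mu)$. Adding the inequalities for $\operatorname{Re}f$ and $\operatorname{Im}f$ gives (7). ∎
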